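# Limits of feasible Mallows criteria with many regressors: fixed designs versus random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well one can select among finitely many heteroskedastic linear regressions with many regressors when the regression function may be large. Throughout, error variances are bounded above and below, fourth moments are bounded, leverages stay away from one, the largest model is nearly correct, and every risk is at least a small multiple of the sample size. For fixed designs with three or more models, all nested in the largest, we find the exact asymptotic minimax ratio of the selected risk to the smallest risk over all selection rules. With leverages up to 3/4, a variance ratio up to 9 and unrestricted coefficients, it equals 11/3. Under IID sampling this loss disappears. A criterion built from squared OLS residuals is then asymptotically optimal under any leverage bound below one, with no restriction on the coefficients.

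Keywords: model selection, Mallows criterion, minimax lower bound, heteroskedasticity, leverage, many regressors.

## 1 Introduction and setup

The criterion of Mallows (1973) selects a regression by estimating its prediction risk. Its heteroskedastic form, studied by Andrews (1991), involves all the individual error variances. Anatolyev (2021) replaces them by the leave-out estimates of Kline, Saggio and Sølvsten (2020) and Jochmans (2022). He shows that the resulting criterion is asymptotically optimal even when the number of regressors is proportional to the sample size.

That result assumes a random sample and a square integrable regression function, and the analysis is conditional on the regressors. The infeasible criterion needs neither assumption. We ask how far they can be relaxed, by any selection rule.

For fixed designs we give the answer with its exact constant. When leverages may exceed one half, optimality is lost once the norm of the regression function times the norm of the approximation error may reach the order of the sample size. The unavoidable excess risk grows linearly in this product up to an explicit ceiling, and two new Mallows-type criteria attain the bound. Under random sampling, in contrast, the restriction on the size of the regression function can be removed altogether, under any leverage bound below one.

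Consider the regression
$$y_i=g_i+e_i,\qquad i=1,\dots,n,$$
where $g_i$ and $\sigma_i^2$ are the mean and variance of $y_i$ given the basic regressors $x_1,\dots,x_n$. Models are indexed by $q\in Q=\{1,\dots,\bar q\}$, with $\bar q$ fixed and model $\bar q$ the largest. Model $q$ has regressors $z_i(q)$, projection matrix $P(q)$, and OLS residuals $\hat e(q)=M(q)y$, where $M(q)=I_n-P(q)$. We abbreviate $M=M(\bar q)$ and $\hat e=\hat e(\bar q)$. Given the regressors, the prediction risk is
$$R(q)=E\|P(q)y-g\|^2=g'M(q)g+\sum_{i=1}^nP_{ii}(q)\sigma_i^2 .$$
Its smallest value is $R^*=R(q^*)$.

## 2 Infeasible and feasible Mallows criteria

The infeasible criterion is
$$GC_p^0(q)=\hat e(q)'\hat e(q)+2\sum_{i=1}^nP_{ii}(q)\sigma_i^2 .$$
Each feasible criterion below has the form $\hat e(q)'\hat e(q)+2\operatorname{pen}(q)$. The leave-out penalty of Anatolyev (2021) is
$$\operatorname{pen}_{LO}(q)=\sum_{i=1}^n\frac{P_{ii}(q)}{M_{ii}}\,y_i\hat e_i . \tag{1}$$
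It contains the level of $y_i$, so its error depends on the size of $g$. We introduce three other penalties. Whenever their weights are not unique, we take those of least Euclidean norm.

The first two are meant for fixed designs. Suppose that leverages are at most $1-\mu$ and variances lie in $[\underline\sigma^2,\bar\sigma^2]$. Put
$$a=\max\{1-2\mu,0\},\qquad \eta=\frac{\bar\sigma^2-\underline\sigma^2}{\bar\sigma^2+\underline\sigma^2},\qquad L=\frac{1+a}{1-a},\qquad \kappa=\frac{1-a}{1-a\eta}.$$
Discard grossly misspecified models by keeping only
$$\mathcal C=\{q:\hat e(q)'\hat e(q)\le n\log n\}\cup\{\bar q\}.$$
Let $N$ project on the eigenvectors of $\sum_{q\in\mathcal C}M(q)$ with eigenvalues at most $1/\log n$. These are the directions that the retained models nearly share. Define
$$\tilde e=(I_n-N)y,\qquad H=M\odot(I_n-N),\qquad \pi_i(q)=\max\{P_{ii}(q),N_{ii}\},$$
where $\odot$ is the entrywise product.

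The first penalty exploits the variance bounds. For $q\in\mathcal C$, choose $\lambda$ with $\|\lambda\|_\infty\le L$ such that
$$\pi_i(q)\ \le\ \xi_i\equiv(H\lambda)_i+\frac L2(M_{ii}+N_{ii})\ \le\ L\pi_i(q)\quad\text{for all }i, \tag{2}$$
and set
$$\operatorname{pen}_V(q)=\kappa\sum_{i=1}^n\lambda_i\tilde e_i\hat e_i+\sum_{i=1}^n\max_{s\in\{\underline\sigma^2,\bar\sigma^2\}}\big(\pi_i(q)-\kappa\xi_i\big)s .$$

The second exploits a bound on $g$. Choose $\lambda$ and $\omega$ with $\|\lambda\|_\infty\le1$ and $\|\omega\|_\infty\le(L-1)/2$ such that
$$(H\lambda)_i+M_{ii}\omega_i=\pi_i(q)-\frac12(LM_{ii}+N_{ii})\quad\text{for all }i, \tag{3}$$
and set
$$\operatorname{pen}_G(q)=\sum_{i=1}^n(\lambda_i\tilde e_i+\omega_iy_i)\hat e_i .$$
Both criteria are minimized over $\mathcal C$. The Appendix shows that (2) and (3) have solutions whenever the largest model nests the others.

The third penalty is meant for random samples and requires none of the constants. Let $K=M\odot M$, and let $p(q)$ be the vector of leverages $P_{ii}(q)$. In a correct model, $\sum_i\lambda_i\hat e_i^2$ has mean $\sum_i(K\lambda)_i\sigma_i^2$. We therefore let $\lambda(q)$ attain the minimum in the linear program
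$$B(q)=\min_{\|\lambda\|_\infty\le\log n}\|K\lambda-p(q)\|_1 \tag{4}$$
and set
$$\operatorname{pen}_S(q)=\sum_{i=1}^n\lambda_i(q)\hat e_i^2 .$$
This criterion is minimized over $Q$. Its penalty does not change when a linear combination of the largest model's regressors is added to $y$.

## 3 Asymptotic optimality and its limits

**Assumption 1** *There are constants $0<\underline\sigma^2<\bar\sigma^2$, $C_4\ge3\bar\sigma^4$, $\mu\in(0,1)$, $\delta\in(0,1)$ and $r>0$ such that*

*(i) given the regressors, the errors are independent with mean zero, $\underline\sigma^2\le\sigma_i^2\le\bar\sigma^2$ and $E[e_i^4]\le C_4$;*

*(ii) $\min_iM_{ii}\ge\mu$;*

*(iii) $g'Mg\le n^\delta$ and $R^*\ge rn$.*

Up to the choice of constants, these are the conditions of Anatolyev (2021) without $E[g_i^2]<\infty$.

Let $\mathcal P_n$ consist of all nonrandom designs, means and error distributions for which Assumption 1 holds, the largest model nests the others, and $\|g\|\le G_n$. We allow $G_n=\infty$ and assume that the limit
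$$c=\lim_{n\to\infty}\frac{G_nn^{\delta/2}}{rn}\in[0,\infty]$$
exists. A selection rule $\hat q$ may be randomized, and may use $y$, the design and all the constants. The *minimax ratio* $\rho^*$ is the infimum of those $\rho\ge1$ for which some sequence of rules satisfies
$$\sup_{\mathcal P_n}\Pr\{R(\hat q)>\rho R^*\}\to0 .$$

**Theorem 1.** *Let $\bar q\ge3$ and $r<\underline\sigma^2/4$. With the convention $0\cdot\infty=0$,*
$$\rho^*=1+\min\left\{\frac{4a\eta}{1-a\eta},\ \frac{2ac}{\mu}\right\}. \tag{5}$$

*(a) The penalty $\operatorname{pen}_V$ guarantees the ratio $1+4a\eta/(1-a\eta)$. If $c<\infty$, the penalty $\operatorname{pen}_G$ guarantees $1+2ac/\mu$.*

*(b) If $1\le\rho<\rho^*$, every sequence of rules has $\liminf_n\sup_{\mathcal P_n}\Pr\{R(\hat q)>\rho R^*\}\ge1/2$, even if the errors are known to be normal. If $G_n/n\to\infty$, this remains true when the largest model is also known to be correct.*

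A bounded second moment of $g_i$ corresponds to $G_n$ of order $\sqrt n$, hence to $c=0$. The penalty (1) remains optimal whenever $c=0$, that is, for $G_n=o(n^{1-\delta/2})$; see Appendix A.1. When $\mu<1/2$, Theorem 1 shows that no rule extends this range over fixed designs.

The lower bound has no counterpart under random sampling.

**Theorem 2.** *For each $n$, let $(x_i,y_i)$ be IID and let $z_i(q)$ be a function of $x_i$. The distribution and these functions may depend on $n$. Suppose that Assumption 1(i) holds, and that 1(ii) and 1(iii) hold with probability approaching one. Then $E[B(q)]=o(n)$ for every $q$, and the model $\hat q$ selected with $\operatorname{pen}_S$ satisfies*
$$R(\hat q)/R^*\xrightarrow{P}1 .$$

Theorem 2 requires no nesting, no moments of the regressors or of $g_i$, and no smoothness of the skedastic function. Leverages may exceed one half, and $K$ need not be invertible. The quantity $B(q)$ is computed from the design, so the bound $\bar\sigma^2B(q)$ on the bias due to heteroskedasticity can be checked in a given sample.

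## 4 Alternative variance estimates

The penalty $\operatorname{pen}_S$ regularizes the Hadamard estimator $K^{-1}(\hat e\odot\hat e)$ of Hartley, Rao and Kiefer (1969). Horn and Horn (1975) show that $K$ is invertible when all leverages are below one half. Cattaneo, Jansson and Newey (2018) obtain consistent standard errors when leverages are bounded by a constant below one half. Dobriban and Su (2018) prove generic invertibility well beyond that point. Their eigenvalue bounds, however, concern linear transformations of IID entries with fewer than $n/2$ regressors. To our knowledge, Theorem 2 is the first result showing that squared residuals estimate the Mallows penalty for arbitrary IID regressors under an arbitrary leverage bound below one.

Leave-out estimates exist whenever leverages are below one, but they depend on the coefficients. Kolesár, Min, Wang and Zhang (2026) discuss this trade-off. It matters for selection. Suppose that two models share a regressor $z$, the largest model is correct, and the errors are normal. Let $\Omega$ be diagonal with entries $(P_{ii}(1)-P_{ii}(2))/M_{ii}$, and suppose $M\Omega z\ne0$. As the coefficient of $z$ grows, the risks stay fixed, while the choice made with (1) is eventually decided by the sign of $z'\Omega Me$, a fair coin.

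Chen (2026) characterizes the covariance functionals that are estimable by quadratic statistics with coefficient-free expectations. Theorem 1 covers all rules and gives the exact loss. Its lower bound uses the standard method of two mixtures (Tsybakov, 2009). The idea of hiding a change of variance in a random mean is familiar from variance function estimation (Wang, Brown, Cai and Levine, 2008). The proof of Theorem 2 uses a leave-one-out stability argument of the kind in Bousquet and Elisseeff (2002).

## 5 A least favorable design

Let $\mu<1/2$. Take a large integer $\ell\le n/4$ and put $k=\lceil2\mu\ell\rceil<\ell$. Let $F$ be an $\ell\times k$ matrix with orthonormal columns and all squared row norms equal to $k/\ell$. One may use normalized sines and cosines at the first $\lfloor k/2\rfloor$ Fourier frequencies, with a constant column added if $k$ is odd. Complete $F$ to an orthogonal matrix $(F,F_\perp)$. On the first two blocks of $\ell$ observations define
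$$U=\frac1{\sqrt2}\begin{pmatrix}F\\F\end{pmatrix},\quad W=\frac1{\sqrt2}\begin{pmatrix}F\\-F\end{pmatrix},\quad V_1=\begin{pmatrix}F_\perp\\0\end{pmatrix},\quad V_2=\begin{pmatrix}0\\F_\perp\end{pmatrix},$$
and extend these matrices by zero rows.

Model 1 uses $(U,V_1)$ and model 2 uses $(U,V_2)$. Every other model uses $(U,V_1,V_2)$ together with dummies for $\ell$ disjoint pairs of the remaining observations. Each $M_{ii}$ equals $k/(2\ell)$, $1/2$ or $1$, so Assumption 1(ii) holds.

Put $\sigma_0^2=(\bar\sigma^2+\underline\sigma^2)/2$, and take $0<d\le\eta\sigma_0^2$ and $T>0$. Draw independent vectors $\alpha\sim\mathcal N(0,T^2I_k)$ and $\beta\sim\mathcal N(0,2dI_{\ell-k})$. The errors are normal, independent of these vectors, and have variance $\bar\sigma^2$ outside the two blocks. Table 1 defines two states.

Table 1: The two states

| state | variance in block 1 | variance in block 2 | mean $g$ |
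|---|---|---|---|
| 1 | $\sigma_0^2-d$ | $\sigma_0^2+d$ | $U\alpha+dT^{-2}W\alpha+V_1\beta$ |
| 2 | $\sigma_0^2+d$ | $\sigma_0^2-d$ | $U\alpha-dT^{-2}W\alpha+V_2\beta$ |

In state 1, the errors contribute $-dI_k$ to the covariance of $U'y$ and $W'y$, and the mean contributes $dI_k$. In state 2 both signs are reversed. In either state, therefore, $U'y$, $W'y$, $V_1'y$ and $V_2'y$ are independent centered normal vectors. Their covariance matrices are the identity multiplied by
$$T^2+\sigma_0^2,\qquad d^2T^{-2}+\sigma_0^2,\qquad\sigma_0^2+d,\qquad\sigma_0^2+d .$$
Hence $y$ has the same distribution in the two states.

The risks differ. In state 1,
$$\begin{aligned}R(1)&=g'Mg+k\sigma_0^2+(\ell-k)(\sigma_0^2-d),\\R(2)&=g'Mg+k\sigma_0^2+(\ell-k)(\sigma_0^2+d)+\|\beta\|^2,\\R(\bar q)&=g'Mg+k\sigma_0^2+2(\ell-k)\sigma_0^2+\ell\bar\sigma^2 ,\end{aligned}\tag{6}$$
and state 2 exchanges models 1 and 2.

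For $\mu=1/4$ and even $\ell$, the matrix $F$ may instead consist of normalized pair dummies. The two blocks then form a panel with four observations per unit. Models 1 and 2 both have unit effects, and they give unit-specific slopes to different regressors.

Table 2 evaluates (5) when the coefficients are unrestricted.

Table 2: Minimax ratio $\rho^*$ for fixed designs, $c=\infty$

| leverage bound $1-\mu$ | $\bar\sigma^2/\underline\sigma^2=2$ | $4$ | $9$ | $\to\infty$ |
|---|---|---|---|---|
| 0.50 | 1 | 1 | 1 | 1 |
| 0.60 | 1.29 | 1.55 | 1.76 | 2 |
| 0.75 | 1.80 | 2.71 | 3.67 | 5 |
| 0.90 | 2.45 | 4.69 | 8.11 | 17 |

## 6 Concluding remarks

Under Assumption 1, a moderate regression function and random sampling are each sufficient for feasible optimal selection. Without either, the best possible guarantee is (5).

The least favorable design has two competing models that are not nested in each other. We have not determined the constant for a single nested chain of models, for which (5) is an upper bound. We also leave open the rate of convergence in Theorem 2 and the case $R^*=o(n)$.

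## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $D(v)$ for the diagonal matrix formed from $v$, and $\iota_i$ for the $i$th unit vector.

Let $A$ depend only on the design. Under Assumption 1(i), the variance of $e'Ae$ is at most a constant times $\|A\|_F^2\le n\|A\|^2$. Chebyshev's inequality gives
$$y'Ay=g'Ag+\sum_iA_{ii}\sigma_i^2+O_P\big(\sqrt n\|A\|+\|Ag\|+\|A'g\|\big). \tag{7}$$
Taking $A=M(q)$ and using $R(q)\ge rn$ yields
$$GC_p^0(q)=R(q)+\sum_i\sigma_i^2+O_P\big(\sqrt{R(q)}\big). \tag{8}$$

### A.1 Proof of Theorem 1(a)

**Lemma 1.** *Let $M$ and $N$ be orthogonal projections, $H=M\odot(I_n-N)$ and $b>0$. Suppose that, for all $i$,*
$$\underline s_i\le\bar s_i,\qquad \underline s_i\le\tfrac b2(M_{ii}-N_{ii}),\qquad\bar s_i\ge-\tfrac b2(M_{ii}-N_{ii}).$$
*Then some $\lambda$ with $\|\lambda\|_\infty\le b$ satisfies $\underline s_i\le(H\lambda)_i\le\bar s_i$ for all $i$.*

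*Proof.* Otherwise, separation of compact convex sets gives a vector $v$ with $v'H\lambda<v's$ for all $\|\lambda\|_\infty\le b$ and all $s\in\prod_i[\underline s_i,\bar s_i]$. Take $\lambda_i=b\operatorname{sgn}(v_i)$. Take $s_i=\underline s_i$ if $v_i\ge0$ and $s_i=\bar s_i$ otherwise. We have
$$(H\lambda)_i=M_{ii}\lambda_i-\sum_jM_{ij}N_{ij}\lambda_j,\qquad\sum_j|M_{ij}N_{ij}|\le\tfrac12(M_{ii}+N_{ii}).$$
Therefore $v'H\lambda\ge\frac b2\sum_i|v_i|(M_{ii}-N_{ii})\ge v's$, a contradiction. ∎

*Existence of the weights.* By nesting, $\sum_{q\in\mathcal C}M(q)$ acts on the range of $M$ as multiplication by $|\mathcal C|\ge1$. Hence $NM=0$ for $n\ge3$, and
$$N_{ii}\le\pi_i(q)\le1-M_{ii}\le LM_{ii}.$$
The interval that (2) prescribes for $(H\lambda)_i$ thus satisfies Lemma 1 with $b=L$. The right side of (3) is at most $(LM_{ii}-N_{ii})/2$ in absolute value. The interval centered there with radius $(L-1)M_{ii}/2$ therefore satisfies Lemma 1 with $b=1$. This gives solutions of (2) and (3).

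*Screening.* Consider any sequence of elements of $\mathcal P_n$, and let $\mathcal C_0=\{q:g'M(q)g\le4n\log n\}$. Since $\|e\|^2=O_P(n)$ and $g'M(q^*)g\le R(\bar q)=O(n)$, we have $q^*\in\mathcal C\subset\mathcal C_0$ with probability approaching one. There are at most $2^{\bar q}$ such sets, so in bounding remainders we may treat $\mathcal C$ as nonrandom. On $\mathcal C_0$ the remainder in (8) is $o_P(n)$.

The definition of $N$ gives
$$\|(I_n-N)g\|^2\le4\bar qn\log^2n,\qquad\|NM(q)\|^2\le1/\log n\quad(q\in\mathcal C).$$
Writing $N\iota_i=NP(q)\iota_i+NM(q)\iota_i$, we obtain $\sqrt{N_{ii}}\le\sqrt{P_{ii}(q)}+(\log n)^{-1/2}$. Hence $\max_i|\pi_i(q)-P_{ii}(q)|\to0$.

Apply (7) to $A=(I_n-N)D(\lambda)M$. Its diagonal is $H\lambda$, and $|g'Ag|=O(n^{(1+\delta)/2}\log n)$. Thus
$$\sum_i\lambda_i\tilde e_i\hat e_i=\sum_i(H\lambda)_i\sigma_i^2+o_P(n). \tag{9}$$

*The penalty $\operatorname{pen}_V$.* By (2), (8) and (9), up to a term free of $q$ the criterion equals $R(q)+2\sum_i\varepsilon_i(q)+o_P(n)$, where
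$$\varepsilon_i(q)=\max_{s\in\{\underline\sigma^2,\bar\sigma^2\}}\big(\pi_i(q)-\kappa\xi_i\big)(s-\sigma_i^2)\ge0 .$$
Since $\pi_i(q)\le\xi_i\le L\pi_i(q)$,
$$\varepsilon_i(q)\le\pi_i(q)\sigma_i^2\max\left\{(1-\kappa)\Big(\frac{\bar\sigma^2}{\underline\sigma^2}-1\Big),\ (\kappa L-1)\Big(1-\frac{\underline\sigma^2}{\bar\sigma^2}\Big)\right\}.$$
Both entries of the maximum equal $2a\eta/(1-a\eta)$. Comparing the criterion at $\hat q$ and $q^*$ gives
$$R(\hat q)\le\Big(1+\frac{4a\eta}{1-a\eta}\Big)R^*+o_P(n).$$

*The penalty $\operatorname{pen}_G$.* If $c<\infty$, then $G_n=o(n)$. Apply (7) to $A=D(\omega)M$ and use (3), (8) and (9). Up to a term free of $q$, the criterion equals $R(q)+2g'D(\omega)Mg+o_P(n)$. Since $L-1=a/\mu$,
$$2|g'D(\omega)Mg|\le(L-1)G_nn^{\delta/2}=(ac/\mu+o(1))\,rn .$$
Therefore $R(\hat q)\le R^*+(2ac/\mu)rn+o_P(n)$. As $R^*\ge rn$ and the sequence was arbitrary, part (a) follows. ∎

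The same use of (7), with $\omega_i=P_{ii}(q)/M_{ii}$, shows that (1) equals $\sum_iP_{ii}(q)\sigma_i^2+o_P(n)$ when $c=0$. By (8), the leave-out criterion is then asymptotically optimal.

### A.2 Proof of Theorem 1(b) and of (5)

Let $\rho\ge1$ be smaller than the right side of (5), so that $a>0$ and $c>0$. Choose $t\in(0,\eta]$ and then $\gamma>1$ such that
$$\frac{1+3at}{1-at}>\rho,\qquad\gamma^{3/2}\frac{2\mu t}{1-at}<c,\qquad\gamma r<\frac{\underline\sigma^2}4 .$$
Use the construction of Section 5 with
$$d=t\sigma_0^2,\qquad\ell=\left\lceil\frac{\gamma rn}{\sigma_0^2(1-at)}\right\rceil,\qquad T^2=\gamma kd^2n^{-\delta}.$$
Because $\sigma_0^2(1-at)\ge\underline\sigma^2$, we have $4\ell\le n$ for large $n$. Since $T\to\infty$, the law of large numbers gives, in either state,
$$\frac{g'Mg}{n^\delta}\xrightarrow{P}\frac1\gamma<1,\qquad\frac{\|g\|n^{\delta/2}}{rn}\xrightarrow{P}\gamma^{3/2}\frac{2\mu t}{1-at}<c .$$
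Divided by $\ell$, the three risks in (6) converge in probability to
$$\sigma_0^2-ad,\qquad\sigma_0^2+3ad,\qquad\sigma_0^2+a\sigma_0^2+\bar\sigma^2 .$$
The third limit is at least the second, because $\sigma_0^2\ge d$ and $\bar\sigma^2\ge2d$. Also $R^*/n\xrightarrow{P}\gamma r>r$.

So in state $j$, with probability approaching one, the drawn parameter belongs to $\mathcal P_n$ and every $q\ne j$ has $R(q)>\rho R^*$. Write $\Pr_j$ for probability in state $j$. For any rule,
$$\sup_{\mathcal P_n}\Pr\{R(\hat q)>\rho R^*\}\ge\tfrac12\big({\Pr}_1\{\hat q\ne1\}+{\Pr}_2\{\hat q\ne2\}\big)-o(1)\ge\tfrac12-o(1), \tag{10}$$
because $y$ has the same distribution in both states. Together with part (a), this proves (5).

Now let $G_n/n\to\infty$. Omit the terms in $W\alpha$ from Table 1, so that $Mg=0$. Choose $T$ with $T^2/n\to\infty$ and $nT^2/G_n^2\to0$. The limits of the risks are unchanged, and $\|g\|\le G_n$ with probability approaching one.

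The distributions of $y$ now differ only through $(U'y,W'y)$. This consists of $k$ independent normal pairs with correlation $\mp\varrho$, where $\varrho^2=d^2/\{\sigma_0^2(T^2+\sigma_0^2)\}$. In each state, the Kullback-Leibler divergence from the version with zero correlation is $-\frac k2\log(1-\varrho^2)\to0$. By Pinsker's inequality the total variation distance between the states vanishes, and (10) still holds. ∎

### A.3 Proof of Theorem 2

Projections are defined through column spaces, so no rank condition is needed. Let $M^{-j}$ be the matrix $M$ of the sample without observation $j$, padded with a zero row and column. Its range consists of the vectors in the range of $M$ whose $j$th entry is zero. Hence
$$M^{-j}=M-w_jw_j',\qquad w_j=M\iota_j/\sqrt{M_{jj}}, \tag{11}$$
with $w_j=0$ if $M_{jj}=0$.

Random sampling enters through two lemmas. The first says that $M_{12}^2$ is a positive semidefinite kernel in $(x_1,x_2)$.

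**Lemma 2.** *Let $\phi_i=\phi(x_i;x_3,\dots,x_n)$ for $i=1,2$, with $\phi$ bounded and measurable. Then $E[M_{12}^2\phi_1\phi_2]\ge0$.*

*Proof.* Write $z_i=z_i(\bar q)$, and let $Z$ have rows $z_i'$. For $t>0$, put $M^t=I_n-Z(Z'Z+tI)^{-1}Z'$ and $A=tI+\sum_{l\ge3}z_lz_l'$. By the Woodbury identity, the leading $2\times2$ block of $M^t$ is the inverse of $I_2+(z_i'A^{-1}z_j)_{i,j\le2}$.

Let $m_i=(1+z_i'A^{-1}z_i)^{-1}$ and $\psi_i=\sqrt{m_i}A^{-1/2}z_i$, so that $\|\psi_i\|<1$. Inverting the block gives
$$(M^t_{12})^2=\frac{m_1m_2(\psi_1'\psi_2)^2}{\{1-(\psi_1'\psi_2)^2\}^2}=\sum_{k\ge1}k\,m_1m_2(\psi_1'\psi_2)^{2k}.$$
Conditionally on $x_3,\dots,x_n$, the expectation of $\phi_1\phi_2m_1m_2(\psi_1'\psi_2)^{2k}$ is the squared norm of the expectation of the tensor $\phi_1m_1\psi_1^{\otimes2k}$. It is thus nonnegative. The series has nonnegative terms and sum at most one. Dominated convergence lets us sum over $k$ and then let $t\downarrow0$, when $M^t\to M$. ∎

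The second lemma handles pairs of observations for which $M_{ij}$ is not small. Put $\nu=\mu/2$.

**Lemma 3.** *Fix $\tau\in(0,1)$. There is a random set of indices $\mathcal F$ with $E|\mathcal F|=o(n)$ that has the following property. Whenever $i\notin\mathcal F$, $j\ne i$ and $|M_{ij}|>\tau$, some vector $v$ satisfies*
$$M^{-j}v=v,\qquad v_i=1,\qquad\|v\|^2\le1/\nu,\qquad\max_{l\ne i}|v_l|\le\tau/\nu .$$

*Proof.* In any sample, call $j\ne i$ a *neighbor* of $i$ if $|M_{ij}|>\tau$. Call $i$ *$k$-fragile* if $M_{ii}<\nu$ can be reached by at most $k$ successive deletions, each of a current neighbor of $i$. Let $f_{k,m}$ be the probability that observation 1 is $k$-fragile in a sample of size $m$ from the $n$th distribution. We show by induction on $k$ that $f_{k,n-l}\to0$ for all fixed $k,l\ge0$.

By (11), a deletion raises no diagonal entry of $M$ and lowers the trace by at most one. By exchangeability, deleting the last $l$ observations lowers $M_{11}$ by at most $l/(n-l)$ in expectation. Assumption 1(ii) and Markov's inequality give $f_{0,n-l}\to0$.

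For the induction step, work in a sample of size $m=n-l$. Let $\mathcal E_j$ be the event that observation 1 is $k$-fragile after $j$ is deleted. Then
$$f_{k+1,m}\le f_{0,m}+\tau^{-2}E\sum_{j=2}^mM_{1j}^2\,\mathbb 1\{\mathcal E_j\}.$$
Put $h^{-j}=mE[M_{1j}^2\mid x_i,\ i\ne j]$. For any $C>0$,
$$\mathbb 1\{\mathcal E_j\}\le\mathbb 1\{\mathcal E_j,\ h^{-j}\le C\}+\mathbb 1\{M_{jj}<\nu\}+C^{-1}h^{-j}\mathbb 1\{M_{jj}\ge\nu\}.$$
The first term does not depend on $x_j$, so it contributes at most $Cf_{k,m-1}$ to the expected sum. The second contributes at most $f_{0,m}$, as one sees by exchanging the labels 1 and $j$ and using $\sum_jM_{1j}^2\le1$.

For the third term, add an independent observation labeled $*$, and let $\bar M$ belong to the enlarged sample. Put $h_i=mE[\bar M_{i*}^2\mid x_1,\dots,x_m]$. Exchangeability gives $E[h_i]\le1$. Replacing $x_j$ by $x_*$ shows that
$$h^{-j}=mE\big[(\bar M^{-j}_{1*})^2\mid x_1,\dots,x_m\big].$$
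On the event $M_{jj}\ge\nu$ we have $\bar M_{jj}\ge\nu$, and (11) gives
$$\bar M^{-j}_{1*}=\bar M_{1*}-\frac{\bar M_{1j}}{\bar M_{jj}}\bar M_{j*},\qquad\Big(\frac{\bar M_{1j}}{\bar M_{jj}}\Big)^2\le\frac{\bar M_{11}}{\bar M_{jj}}\le\frac1\nu .$$
Hence $h^{-j}\le2h_1+2h_j/\nu$ on this event. Since $E[M_{1j}^2h_j]=E[M_{1j}^2h_1]$, the third term contributes at most $4/(\nu C)$. Altogether,
$$f_{k+1,m}\le f_{0,m}+\tau^{-2}\Big(Cf_{k,m-1}+f_{0,m}+\frac4{\nu C}\Big).$$
Letting $n\to\infty$ and then $C\to\infty$ completes the induction.

Deleting a neighbor of $i$ lowers $M_{ii}$ by more than $\tau^2$, so at most $k=\lceil\tau^{-2}\rceil$ such deletions are possible. Let $\mathcal F$ be the set of $k$-fragile indices in the full sample. Then $E|\mathcal F|=nf_{k,n}=o(n)$.

For $i\notin\mathcal F$ and a neighbor $j$, delete $j$ and keep deleting neighbors of $i$ until none remains. The final matrix $M^\circ$ has $M^\circ_{ii}\ge\nu$ and $|M^\circ_{il}|\le\tau$ for $l\ne i$. The vector $v=M^\circ\iota_i/M^\circ_{ii}$ has the stated properties. ∎

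To prove the theorem, fix $q$ and $\epsilon\in(0,1)$, and write $p=p(q)$. Let $u$ be the unique minimizer of
$$u'(K+\epsilon I_n)u-2\epsilon p'u\qquad\text{over }[-1,1]^n . \tag{12}$$
The minimum is at most zero, so
$$\|MD(u)M\|_F^2=u'Ku\le\epsilon(2p'u-u'u)\le\epsilon n . \tag{13}$$
We show that $u$ is small, and then that $u/\epsilon$ nearly solves $K\lambda=p$.

*Step 1: the effect of one deletion.* Let $K^{-j}=M^{-j}\odot M^{-j}$. Let $p^{-j}$ be the leverage vector of model $q$ without observation $j$, padded with a zero. Formula (11), applied to model $q$, gives $\|p-p^{-j}\|_1\le2$.

Let $u^{-j}$ solve (12) for $(K^{-j},p^{-j})$. Its $j$th entry is zero, and the other entries solve the problem for the reduced sample. Put $\Delta^j=u-u^{-j}$, so that $\|\Delta^j\|_\infty\le2$. Adding the first-order inequalities of the two problems gives
$$\Gamma_j\equiv\Delta^{j\prime}(K^{-j}+\epsilon I_n)\Delta^j\le-\Delta^{j\prime}(K-K^{-j})u+\epsilon\Delta^{j\prime}(p-p^{-j}).$$
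By (11),
$$\Delta^{j\prime}(K-K^{-j})u=2w_j'D(\Delta^j)MD(u)w_j-\big(w_j'D(\Delta^j)w_j\big)\big(w_j'MD(u)w_j\big).$$
Therefore $\Gamma_j\le6\|MD(u)w_j\|+4\epsilon\le10$. Moreover, $M_{jj}\|MD(u)w_j\|\le\|MD(u)M\iota_j\|$. Using (13) and the Cauchy-Schwarz inequality, we get
$$\|\Delta^j\|\le\sqrt{10/\epsilon},\qquad\sum_jM_{jj}\Gamma_j\le10\sqrt\epsilon\,n . \tag{14}$$

*Step 2: summing these effects.* Let $S=\sum_{i\ne j}M_{ij}^2|\Delta^j_i|$, and fix $\tau\in(0,1)$. Pairs with $|M_{ij}|\le\tau$ contribute at most $\tau\sum_j\|\Delta^j\|\le\tau n\sqrt{10/\epsilon}$. Pairs with $i\in\mathcal F$ contribute at most $2|\mathcal F|$.

For any other pair, take $v$ from Lemma 3. Since $\|M^{-j}D(\Delta^j)M^{-j}\|_F^2\le\Gamma_j$,
$$|\Delta^j_i|\le|v'D(\Delta^j)v|+\sum_{l\ne i}v_l^2|\Delta^j_l|\le\nu^{-1}\sqrt{\Gamma_j}+\tau\nu^{-3/2}\|\Delta^j\| .$$
We have $\sum_iM_{ij}^2=M_{jj}$, and (14) gives $\sum_jM_{jj}\sqrt{\Gamma_j}\le\sqrt{10}\,\epsilon^{1/4}n$. Letting $n\to\infty$ and then $\tau\downarrow0$ yields
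$$\limsup_nE[S]/n\le\sqrt{10}\,\epsilon^{1/4}/\nu . \tag{15}$$

*Step 3: $u$ is small.* Since $|u_iu_j-u_i^{-j}u_j^{-i}|\le|\Delta_i^j|+|\Delta_j^i|$,
$$u'Ku\ge\sum_iM_{ii}^2u_i^2+\sum_{i\ne j}M_{ij}^2u_i^{-j}u_j^{-i}-2S .$$
The minimizer in (12) is continuous in $(K,p)$ and equivariant under relabeling of observations. Given the other observations, $u_i^{-j}$ and $u_j^{-i}$ are therefore the same bounded function of $x_i$ and of $x_j$. By Lemma 2, the middle sum has nonnegative expectation. Assumption 1(ii), (13) and (15) now give
$$\limsup_nE\|u\|^2/n\le14\mu^{-3}\epsilon^{1/4}. \tag{16}$$

*Step 4: the weights.* Put $\lambda=u/\epsilon$ and $\zeta=p-u-K\lambda$. The optimality conditions for (12) say that $\zeta_iu_i=|\zeta_i|$ for every $i$. Hence $\|\zeta\|_1=\zeta'u\le p'u\le\|u\|_1$, and
$$\|K\lambda-p\|_1=\|u+\zeta\|_1\le2\sqrt n\,\|u\| .$$
This $\lambda$ is admissible in (4) once $\log n\ge1/\epsilon$. Since $\epsilon$ is arbitrary, (16) implies $E[B(q)]=o(n)$.

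*Step 5: selection.* Conditionally on the regressors, apply (7) to $A=MD(\lambda(q))M$. Its diagonal is $K\lambda(q)$, and $\|A\|\le\log n$. Thus
$$\Big|\operatorname{pen}_S(q)-\sum_iP_{ii}(q)\sigma_i^2\Big|\le\bar\sigma^2B(q)+O_P\big((n^\delta+\sqrt n)\log n\big)=o_P(n).$$
By (8) and Assumption 1(iii), the criterion equals $\sum_i\sigma_i^2+R(q)\{1+o_P(1)\}$ for each of the finitely many models. Its minimizer therefore satisfies $R(\hat q)/R^*\xrightarrow{P}1$. ∎
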